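\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\HN}{\bar{H}_N^{\mathrm{CW}}}

\begin{document}
\title{\bf The GLT symbol of the quantum Curie-Weiss model from its matrix entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Van de Ven, Khan and Serra-Capizzano proved that the quantum Curie-Weiss Hamiltonians on the full space $(\mathbb{C}^2)^{\otimes N}$, with fixed couplings and divided by $N$, form a zero-distributed generalized locally Toeplitz (GLT) sequence. Their argument uses the representation theory of $SU(2)$, a semiclassical estimate for spin coherent states, and a Chernoff bound. We prove the same theorem in a few lines by adding up the squares of the matrix entries. The only computation required is the variance of an average of $N$ independent signs. The proof gives an explicit bound on the proportion of outlying eigenvalues, and it extends to every fixed polynomial without constant term in the averaged spin operators.
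\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of generalized locally Toeplitz (GLT) sequences describes the singular values and eigenvalues of large structured matrices through a single function, the symbol; see \cite{Tilli,GLT1,GLT2} for its origins and \cite{book} for a full account. Van de Ven, Khan and Serra-Capizzano \cite{VKS} recently applied it to the quantum Curie-Weiss (CW) model, a standard example of a mean-field spin system. Their main result \cite[Theorem 2]{VKS} states that the normalized CW Hamiltonians, of size $2^N$, form a zero-distributed sequence, and hence a GLT sequence with symbol $0$. They also find the symbol of the restriction to the symmetric subspace \cite[Theorem 3]{VKS}. That is a separate statement with a short proof, and we do not revisit it.

To our knowledge, the only proof of the main result in the literature is the original one, which also appears in \cite[Theorem 6.1]{Khan}. It first reduces to polynomial test functions and splits the Hamiltonian into irreducible $SU(2)$ blocks with known multiplicities \cite{CLR,Mihailov}. The trace of each block is then written as an integral over spin coherent states, and the integrand is controlled by a semiclassical estimate of Manai and Warzel \cite{MW}. Finally, a Chernoff bound shows that the blocks of small total spin carry almost all the weight.

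The present note gives a proof that needs none of these steps. In the standard basis, a column of the normalized Hamiltonian contains a diagonal entry proportional to the squared magnetization, and $N$ further entries of order $1/N$. The squared length of a column is therefore $O(1/N)$ on average. This average equals the mean square of the eigenvalues, so all but a vanishing proportion of them are close to zero.

The ingredients are classical. Passing from a second moment to a distribution is Chebyshev's argument, known in GLT theory as the Schatten norm criterion; see \cite{book} and \cite[Theorem 1]{VKS}. For locally interacting spins, second moments of the spectrum are computed from the orthogonality of products of Pauli matrices by Keating, Linden and Wells \cite[(3.4), (4.7)]{KLW}; see also \cite[Appendix G]{WWB}. These are the calculations closest to ours. It is also known that products of averaged observables tend weakly to scalars in clustering states \cite[Section 2.1]{BCFN}. Applied to the normalized trace, this general fact offers another route to the theorem, through moments of all orders and polynomial approximation. Our contribution is the observation that one moment suffices for the CW model and that it can be bounded directly from the entries.

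The note is structured as follows. Section \ref{sec:tools} fixes the terminology and proves the criterion that we need. Section \ref{sec:CW} contains the model and the proof of the main theorem. Section \ref{sec:poly} treats polynomial mean-field models without constant term, and Section \ref{sec:end} offers some closing comments.

\section{Matrix-sequences and their distributions}\label{sec:tools}

For a matrix $A=[a_{ij}]$ of size $d$, we denote the singular values by $s_j(A)$, the eigenvalues by $\lambda_j(A)$, and the spectral norm by $\|A\|$. The Frobenius (or Schatten $2$) norm is given by
\begin{equation}\label{frob}
\|A\|_2^2=\sum_{i,j=1}^d|a_{ij}|^2=\operatorname{Tr}(A^*A)=\sum_{j=1}^d s_j(A)^2 .
\end{equation}
When $A$ is Hermitian, this number also equals $\sum_j\lambda_j(A)^2$. We need the usual notions of distribution only for the symbol $0$, where they take the following form.

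\begin{definition}\label{def}
Let $\{A_n\}_n$ be a sequence of square matrices of sizes $d_n\to\infty$. We write $\{A_n\}_n\sim_\sigma0$, and call the sequence zero-distributed, if
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(s_j(A_n))=F(0),\qquad\forall F\in C_c(\mathbb{R}).
\]
We write $\{A_n\}_n\sim_\lambda0$ if the same limit holds with $\lambda_j(A_n)$ in place of $s_j(A_n)$, for all $F\in C_c(\mathbb{C})$.
\end{definition}

\subsection{Zero-distributed sequences}

The GLT sequences with symbol $0$ are exactly the zero-distributed ones \cite{book}:
\begin{equation}\label{glt}
\{A_n\}_n\sim_{\mathrm{GLT}}0\quad\Longleftrightarrow\quad\{A_n\}_n\sim_\sigma0 .
\end{equation}
This is one of the GLT axioms. As in \cite{VKS}, it serves only to express the conclusion in GLT language. The next lemma is the standard Schatten norm criterion for $p=2$, which we prove for completeness.

\begin{lemma}\label{lem}
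If $\|A_n\|_2^2/d_n\to0$, then $\{A_n\}_n\sim_\sigma0$. If in addition every $A_n$ is Hermitian, then $\{A_n\}_n\sim_\lambda0$.
\end{lemma}

\begin{proof}
Fix a test function $F$ and $\varepsilon>0$, and choose $\delta>0$ such that $|F(t)-F(0)|\le\varepsilon$ for $|t|\le\delta$. With $K=2\|F\|_\infty/\delta^2$ we have $|F(t)-F(0)|\le\varepsilon+Kt^2$ for all real $t$. Let $t_1,\dots,t_{d_n}$ be the singular values of $A_n$ or, in the Hermitian case, its eigenvalues. Averaging over them gives
\[
\bigg|\frac1{d_n}\sum_{j=1}^{d_n}F(t_j)-F(0)\bigg|\le\varepsilon+K\,\frac{\|A_n\|_2^2}{d_n}.
\]
Now let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Curie-Weiss model}\label{sec:CW}

Consider $N$ sites, labelled $x=1,\dots,N$; their positions in the lattice do not enter the model. Let $\sigma_i(x)$ be the operator on $(\mathbb{C}^2)^{\otimes N}$ which applies to the $x$-th factor the $i$-th of the Pauli matrices
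\[
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}0&-\mathrm{i}\\\mathrm{i}&0\end{pmatrix},\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
For a coupling constant $\Gamma$ and a transverse field $B$, the CW Hamiltonian divided by $N$ is the real symmetric matrix of size $d_N=2^N$ given by
\begin{equation}\label{ham}
\HN=-\frac{\Gamma}{2}\bigg(\frac1N\sum_{x=1}^N\sigma_3(x)\bigg)^2-\frac BN\sum_{x=1}^N\sigma_1(x).
\end{equation}
We index the standard tensor basis $\{e_\eta\}$ by the sign vectors $\eta\in\{1,-1\}^N$. Then $\sigma_3(x)$ multiplies $e_\eta$ by $\eta_x$, while $\sigma_1(x)$ maps $e_\eta$ to the basis vector with the $x$-th sign reversed.

\subsection{The CW model as a zero-distributed GLT sequence}

We now prove \cite[Theorem 2]{VKS}. The assumption $\Gamma>0$ made there is not needed.

\begin{theorem}\label{main}
For all fixed $\Gamma,B\in\mathbb{R}$, the normalized CW Hamiltonians \eqref{ham} form a zero-distributed GLT sequence. More precisely, $\{\HN\}_N\sim_{\mathrm{GLT},\sigma,\lambda}0$.
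\end{theorem}

\begin{proof}
Let $m(\eta)=\frac1N\sum_x\eta_x\in[-1,1]$ be the magnetization. For $x\ne y$, reversing $\eta_x$ shows that $\sum_\eta\eta_x\eta_y=0$. Hence only the $N$ terms with $x=y$ contribute to
\begin{equation}\label{var}
\frac1{2^N}\sum_\eta m(\eta)^2=\frac1{N^2}\sum_{x,y=1}^N\frac1{2^N}\sum_\eta\eta_x\eta_y=\frac1N .
\end{equation}
By \eqref{ham}, column $\eta$ of $\HN$ has the diagonal entry $-\frac\Gamma2m(\eta)^2$, the entry $-B/N$ in each of the $N$ rows that differ from $\eta$ in exactly one sign, and zeros elsewhere. Adding the squares of all entries, and using $m^4\le m^2$ and \eqref{var}, we find
\begin{equation}\label{key}
\frac{\|\HN\|_2^2}{2^N}=\frac1{2^N}\sum_\eta\bigg(\frac{\Gamma^2}{4}m(\eta)^4+\frac{B^2}{N}\bigg)\le\frac{\Gamma^2/4+B^2}{N}\longrightarrow0 .
\end{equation}
The theorem follows from Lemma \ref{lem} and \eqref{glt}.
\end{proof}

\begin{remark}\label{rate}
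The left-hand side of \eqref{key} is the mean square of the eigenvalues. For every $N\ge1$ and $\delta>0$ we therefore have the explicit bound
\[
\frac{\#\{j:\ |\lambda_j(\HN)|\ge\delta\}}{2^N}\le\frac{\Gamma^2/4+B^2}{N\delta^2}.
\]
The equality in \eqref{key} also shows that the mean square is at least $B^2/N$, so its order is exactly $1/N$ when $B\ne0$.
\hfill$\blacksquare$
\end{remark}

\section{Polynomial mean-field models}\label{sec:poly}

Set $S_i=\frac1N\sum_x\sigma_i(x)$ for $i=1,2,3$. An extension of Theorem \ref{main} to polynomials in these averages is indicated in \cite[Remark 1]{VKS}, by way of the quasi-symmetric sequences of Raggio and Werner \cite{RW}, with the details left for later work. It can also be obtained directly from \eqref{var}. The constant term must vanish for the symbol to be $0$, as the example $P=1$ shows.

\begin{theorem}\label{poly}
Let $P$ be a polynomial in three non-commuting variables, with complex coefficients independent of $N$ and with no constant term. Then $A_N=P(S_1,S_2,S_3)$ satisfies $\{A_N\}_N\sim_{\mathrm{GLT},\sigma}0$. If every $A_N$ is Hermitian, then also $\{A_N\}_N\sim_\lambda0$.
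\end{theorem}

\begin{proof}
We have $\|S_i\|_2^2=2^N/N$. For $i=3$ this is \eqref{var}, and for $i=1,2$ it holds because each column has exactly $N$ nonzero entries, all of modulus $1/N$. Moreover $\|S_i\|\le1$, since $S_i$ is an average of unitary matrices. Thus multiplying a matrix on the left by $S_i$ does not lengthen any of its columns, and
\[
\|S_{i_1}\cdots S_{i_k}\|_2\le\|S_{i_k}\|_2=\sqrt{2^N/N},\qquad k\ge1 .
\]
If $L$ is the sum of the moduli of the coefficients of $P$, the triangle inequality gives $\|A_N\|_2^2/2^N\le L^2/N$. We conclude by Lemma \ref{lem} and \eqref{glt}.
\end{proof}

\section{Conclusions}\label{sec:end}

We have derived the zero distribution of the normalized Curie-Weiss Hamiltonians from the variance identity \eqref{var}, without decomposing the Hilbert space or approximating the test function by polynomials. The same identity handles every fixed polynomial without constant term in the averaged spin operators.

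The authors of \cite{VKS} ask whether dividing $\HN$ by a suitable $\alpha_N\to0$ produces a GLT sequence with nonzero symbol. We do not decide this question here. For $B\ne0$, Remark \ref{rate} shows that the root mean square of the eigenvalues has order exactly $N^{-1/2}$, which makes $\alpha_N=N^{-1/2}$ the natural scale to examine.

\end{document}
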